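# THE EXACT TRADE-OFF BETWEEN GAIN AND SAMPLEWISE GUARANTEE IN DISTRIBUTION FUNCTION ESTIMATION ON THE HALF-LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Asymmetric kernel estimators reduce the mean integrated squared error of the empirical distribution function by a multiple of $n^{-4/3}$. We determine how large the reduction can be when the error is also controlled sample by sample. For a Mellin–Sobolev ball of integer order $m\ge2$ and known radius, we construct estimators with a guarantee valid for every sample and every member of the ball. At each distribution strictly inside the ball with tail $o(x^{-(2m-1)/(2m-2)})$, their gains and guarantees trace an explicit curve on the scale $n^{-2m/(2m-1)}$, and no estimator does better. The tail exponent cannot be lowered. One point of the curve gives the sharp constant for estimators that are never worse than the empirical distribution function. A version that needs no radius exceeds the optimal Birnbaum–Saunders gain by any prescribed factor, and loses to the empirical distribution function with exponentially small probability, at each distribution with finite mean and finite Mellin–Sobolev norm of order two.

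**Keywords:**

- *cumulative distribution function; asymmetric kernels; second order efficiency; Mellin transform; sharp constants.*

**AMS Subject Classification:**

- 62G05, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$, density $f$ and mean $\mu$. Let $F_n$ be their empirical distribution function. Writing $\|\cdot\|$ for the norm of $L^2(0,\infty)$, we define the *gain* of an estimator $\hat F$ at a distribution function $G$ by

$$\Delta_n(\hat F,G)=\|F_n-G\|^2-\|\hat F-G\|^2 .$$

Thus $E\Delta_n(\hat F,F)$ is the reduction in mean integrated squared error (MISE) relative to $F_n$.

Mombeni, Mansouri and Akhoond [14] studied estimators $n^{-1}\sum_i\bar K_{x,b}(X_i)$ built from the Birnbaum–Saunders (B-S) and Weibull kernels. Their main result is Proposition 2.1 of [14], together with the expansion that follows it. With the best bandwidth, which depends on the unknown $\mu$ and $R$, the B-S estimator satisfies

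$$E\Delta_n(\hat F,F)\sim\tfrac34\,\pi^{-2/3}\mu^{4/3}R^{-1/3}n^{-4/3},\qquad R=\int_0^\infty\big(xf(x)+x^2f'(x)\big)^2dx. \tag{1.1}$$

Gains of the same order were later found for five more kernels by Lafaye de Micheaux and Ouimet [10], and for Szász–Mirakyan estimators by Hanebeck and Klar [9] and Lyu *et al.* [12]. For symmetric kernels, the gain goes back to Reiss [15] and Falk [6], and additional smoothness gives larger orders (Berg and Politis [1], Chacón *et al.* [3]). Golubev and Levit [7, 8] developed the second order minimax theory and its adaptive form. All of these results concern the error averaged over samples.

Improvements that hold for each sample are familiar from shape-constrained inference (Marshall [13], Chen *et al.* [4]). The classical principle is that projecting on a convex set which contains the target cannot increase a Hilbert norm error. This principle does not say how much can be gained under such a guarantee, or whether projection is the best method. We answer both questions exactly.

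Fix an integer $m\ge2$ and put $\partial=x\,d/dx$. Let $\mathcal H$ be the space of functions $u$ with $\partial^ku\in L^2(0,\infty)$ for $0\le k\le m$. Let $\mathcal F(L)$ be the convex set of distribution functions $G$ of positive variables with $1-G\in\mathcal H$ and $\|\partial^mG\|^2\le L$. From now on $R=\|\partial^mF\|^2$, which agrees with (1.1) when $m=2$. The *guarantee* of an estimator on the observed sample is

$$W_n(\hat F)=\inf_{G\in\mathcal F(L)}\Delta_n(\hat F,G).$$

Put

$$h_n=n^{-1/(2m-1)},\qquad r_n=h_n^{2m}=\frac{h_n}{n},\qquad c=\frac1{4m^2\sin(\pi/(2m))},$$

and, for $R<L$ and $0<\theta\le1$,

$$a_\theta=\Big\{\frac{c\mu}{\theta^2(L-R)}\Big\}^{1/(2m-1)},\qquad g_\theta=(2m+1)c\mu a_\theta,\qquad w_\theta=\Big(2m+1-\frac2\theta\Big)c\mu a_\theta .$$

With $\theta_0=2/(2m+1)$ and $\gamma=g_{\theta_0}$, the points $(g_\theta,w_\theta)$ form the concave curve

$$w=g\,\big\{1-(g/\gamma)^{m-1/2}\big\},\qquad g\ge g_1. \tag{1.2}$$

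Our main result is that, under Assumptions 1–3 below, (1.2) is the exact limiting frontier of the pairs $(\Delta_n,W_n)/r_n$ over all estimators. The estimators that attain it depend on $m$, $L$ and $\theta$, but not on $F$. In particular, $\gamma r_n$ is asymptotically the largest MISE reduction available to an estimator that is never worse than $F_n$ on $\mathcal F(L)$. For $m=2$,

$$\gamma r_n=5^{5/3}\,2^{-16/3}\,\mu^{4/3}(L-R)^{-1/3}n^{-4/3}. \tag{1.3}$$

This exceeds (1.1) whenever $L\le2.11R$, and by an arbitrarily large factor as $L$ approaches $R$. The orders $r_n$ are classical for the mean gain alone. The contribution here is the frontier, its attainment at each $F$, and the tail exponent that governs it.

Section 2 studies a spline kernel estimator, which is the projection. Section 3 introduces the estimators that attain (1.2), and a version that does not need $L$. Section 4 proves optimality, Section 5 compares the constants, and Section 6 concludes. We write $S=1-F$, $S_n=1-F_n$ and $\xi=S_n-S$, and we use the following assumptions.

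**Assumption 1.** $S\in\mathcal H$ and $\mu<\infty$.

**Assumption 2.** $R<L$.

**Assumption 3.** $x^\alpha S(x)\to0$ as $x\to\infty$, where $\alpha=(2m-1)/(2m-2)$.

For $m=2$, the assumptions of [14] imply $S\in\mathcal H$, by Hardy's inequality, and a finite mean is already needed in (1.1). Unless stated otherwise, limits of random quantities are in probability. The letter $C$ denotes constants that do not depend on $n$.

## 2. DISTRIBUTION FUNCTION ESTIMATION USING A SPLINE KERNEL

### 2.1. Definition and finite-sample properties

We use the Mellin transform $u^*(t)=\int_0^\infty u(x)x^{-1/2+it}dx$, which was applied to survival functions by Brenner Miguel and Phandoidaen [2]. It is the Fourier transform of $e^{y/2}u(e^y)$. Put $\omega=\omega(t)=(1/4+t^2)^{1/2}$ and, for integer $k$,

$$(u,v)_k=\frac1{2\pi}\int\omega^{2k}u^*\overline{v^*}\,dt,\qquad |u|_k^2=(u,u)_k .$$

By Plancherel's theorem, $(u,v)_0$ is the $L^2$ inner product $\langle u,v\rangle$, and $|u|_m=\|\partial^mu\|$ on $\mathcal H$. Also $|\langle u,v\rangle|\le|u|_{-m}|v|_m$.

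Let $\lambda(s)=1/(1+s^{2m})$. Let $A_h$ multiply the Mellin transform by $\lambda(h\omega)$, and put $B_h=I-A_h$. Then $A_hS_n$ is the smoothing spline (see Wahba [18]) that minimizes $\|S_n-z\|^2+h^{2m}|z|_m^2$. Since $1-\lambda(s)=s^{2m}\lambda(s)$, for $u\in L^2$ and $v\in\mathcal H$ we have

$$\langle B_hu,v\rangle=h^{2m}(A_hu,v)_m,\qquad |B_hu|_{-m}=h^{2m}|A_hu|_m. \tag{2.1}$$

The map $h\mapsto|A_hS_n|_m^2$ is continuous and strictly decreasing. It tends to $0$ as $h\to\infty$. It tends to $\infty$ as $h\to0$, because $S_n$ has a jump. Hence it equals $L$ at a unique point $\hat h$. Define

$$z_1=A_{\hat h}S_n,\qquad D_n=\|B_{\hat h}S_n\|^2>0 .$$

For $z,Q\in L^2$ we write $\Delta_n[z,Q]=\Delta_n(1-z,1-Q)$, and we introduce the observable quantity

$$\Gamma_n(z)=\|S_n\|^2-\|z\|^2-2\sqrt L\,|S_n-z|_{-m}.$$

Both are concave in $z$. Let $\Pi$ be the $L^2$ projection on the closed convex set of non-increasing functions with values in $[0,1]$. Then $1-\Pi z$ is a distribution function on $[0,\infty)$.

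**Lemma 2.1.** *For every sample, every $z\in L^2$ and every $G=1-Q\in\mathcal F(L)$,*

$$\Delta_n[\Pi z,Q]\ge\Delta_n[z,Q]\ge\Gamma_n(z).$$

*Moreover, $\Gamma_n(z_1)=D_n$.*

**Proof:** The first inequality holds because $\Pi$ is a contraction that fixes $Q$. The second follows from

$$\Delta_n[z,Q]=\|S_n\|^2-\|z\|^2-2\langle S_n-z,Q\rangle$$

and $|Q|_m\le\sqrt L$. By (2.1), $\|S_n\|^2-\|z_1\|^2=D_n+2\hat h^{2m}L$ and $|S_n-z_1|_{-m}=\hat h^{2m}\sqrt L$. This gives the last claim. □

### 2.2. Asymptotic properties

**Lemma 2.2.** *Under Assumption 1, for any non-random $h\to0$, the following limits hold in $L^1(P)$:*

$$nh^{2m-1}|A_h\xi|_m^2\to c\mu,\qquad nh^{-1}\|B_h\xi\|^2\to(2m-1)c\mu .$$

**Proof:** Put $e_j(t)=X_j^{1/2+it}$, $M=Ee_1$ and $M_n=n^{-1}\sum_je_j$. Then $\xi^*=(M_n-M)/(1/2+it)$. Both statistics have the form $n[M_n-M,M_n-M]$, where

$$[u,v]=\frac h{2\pi}\int\phi(h\omega)\,u\bar v\,dt .$$

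For the first, $\phi(s)=s^{2m-2}\lambda(s)^2$. For the second, $\phi(s)=s^{-2}(1-\lambda(s))^2$. In both cases $\phi$ is continuous and $0\le\phi(s)\le C/(1+s^2)$. The beta integral gives $\pi^{-1}\int_0^\infty\phi=c$ and $(2m-1)c$, respectively.

We have $[e_i,e_j]=(X_iX_j)^{1/2}k_h(\log(X_i/X_j))$, where

$$k_h(y)=\frac1{2\pi}\int\phi\big((h^2/4+s^2)^{1/2}\big)\cos(sy/h)\,ds .$$

The functions $k_h$ are uniformly bounded, and $k_h(0)\to\pi^{-1}\int_0^\infty\phi$. For $y\ne0$, dominated convergence and the Riemann–Lebesgue lemma give $k_h(y)\to0$. Also $[M,M]\le Ch|S|_1^2\to0$.

Now expand the statistic as $n^{-1}\sum_{i,j}[e_i-M,e_j-M]$. With $\bar X$ the sample mean, its diagonal part is

$$k_h(0)\bar X-2[M_n,M]+[M,M].$$

Since $E|[M_n,M]|\le\{k_h(0)\mu[M,M]\}^{1/2}$, this converges in $L^1(P)$ to the stated limit. The off-diagonal part is a degenerate U-statistic. Its second moment is at most

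$$2E[e_1,e_2]^2=2E\{X_1X_2\,k_h^2(\log(X_1/X_2))\}.$$

This tends to zero by dominated convergence, since $F$ is continuous. □

We shall use the following fact twice:

$$\|u_n\|\to0\ \text{ and }\ |u_n|_m=O_P(1)\quad\Longrightarrow\quad\langle\partial^mu_n,v\rangle\to0\ \text{ for each fixed }v\in L^2. \tag{2.2}$$

For $v\in C_c^\infty(0,\infty)$ it follows by integration by parts, and the general case follows by density.

**Lemma 2.3.** *Let Assumption 1 hold. Let $h$ be possibly random, with $h/h_n\to a\in(0,\infty)$, and put $\nu=c\mu a^{1-2m}$. Let $|v_n-v|_m\to0$ for a non-random $v\in\mathcal H$. Then*

$$|A_h\xi|_m^2\to\nu,\qquad h^{-2m}\|B_h\xi\|^2\to(2m-1)\nu,$$

$$(A_h\xi,v_n)_m\to0,\qquad|A_hv_n-v|_m\to0,\qquad h^{-2m}\|B_hv_n\|^2\to0 .$$

**Proof:** The ratios of the multipliers of $A_h$ and $B_h$ to those of $A_{ah_n}$ and $B_{ah_n}$ tend to one, uniformly in $t$. Thus the first two limits follow from Lemma 2.2. The third follows from (2.2), since $E\|\xi\|^2\le\mu/n$.

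For the last two, note that $1-\lambda(s)$ and $s^{-2m}(1-\lambda(s))^2=\lambda(s)(1-\lambda(s))$ are bounded by one and vanish as $s\to0$. The bound allows us to replace $v_n$ by $v$, and dominated convergence completes the proof. □

**Proposition 2.1.** *Under Assumptions 1 and 2, $\hat h/h_n\to a_1$ and $D_n/r_n\to w_1$. Under Assumption 1 with $L=R$, $D_n/r_n\to\infty$.*

**Proof:** For each fixed $a>0$, Lemma 2.3 gives

$$|A_{ah_n}S_n|_m^2\to R+c\mu a^{1-2m},\qquad r_n^{-1}\|B_{ah_n}S_n\|^2\to(2m-1)c\mu a .$$

The first quantity decreases in $a$ and the second increases. If $R<L$, the first limit crosses $L$ at $a=a_1$. If $R=L$, it exceeds $L$ for every $a$. The claims follow. □

Consequently, if the number $R$ required by the bandwidth in (1.1) is known, the gain of $1-\Pi z_1$ with $m=2$ and $L=R$ is already of larger order than $n^{-4/3}$.

### 2.3. Behaviour near the boundary

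For $m=2$ the smoother has an explicit signed asymmetric kernel. Let $\beta=(1/4-i/h^2)^{1/2}$ be the principal root, so that $\operatorname{Re}\beta>1/2$. Then $1-A_hS_n(x)=n^{-1}\sum_i\bar K_{x,h}(X_i)$, where

$$\bar K_{x,h}(s)=\begin{cases}\operatorname{Re}\Big\{\dfrac{\beta+1/2}{2\beta}\,(x/s)^{\beta-1/2}\Big\},&x\le s,\\[2mm]1-\operatorname{Re}\Big\{\dfrac{\beta-1/2}{2\beta}\,(s/x)^{\beta+1/2}\Big\},&x>s.\end{cases}$$

To check this, take Mellin transforms and use $\lambda(h\omega)=\operatorname{Re}(1+ih^2\omega^2)^{-1}$.

Hence $A_h$ is a multiplicative convolution with a finite signed measure of mass one. It maps bounded square integrable functions to continuous functions and preserves limits at the origin.

The function $\Pi z$ is the minimum of one and the derivative of the least concave majorant of $x\mapsto\int_0^xz$ (see Robertson *et al.* [16]). If $z$ is continuous with $z(0+)=1$, then so is $\Pi z$. Therefore, for $m=2$, the estimator $1-\Pi z_1$ and the estimators of the next section are continuous distribution functions that vanish at zero.

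## 3. DISTRIBUTION FUNCTION ESTIMATION USING AN EXTRAPOLATED KERNEL

### 3.1. Definition and asymptotic properties

To obtain a larger gain, we enlarge the bandwidth and restore a fixed fraction of the estimated bias. This is a partial form of Tukey's twicing [17]. The pilot estimator is $\tilde S=A_{\sqrt{h_n}}S_n$. Under Assumption 1, Lemma 2.2 and dominated convergence give $|\tilde S-S|_m\to0$. For $0<\theta\le1$ define

$$z_\theta=A_hS_n+(1-\theta)B_h\tilde S,\qquad h=\theta^{-2/(2m-1)}\hat h. \tag{3.1}$$

**Lemma 3.1.** *Under Assumptions 1 and 2, $\Delta_n[z_\theta,S]/r_n\to g_\theta$ and $\Gamma_n(z_\theta)/r_n\to w_\theta$.*

**Proof:** By Proposition 2.1, $h/h_n\to a_\theta$. Hence Lemma 2.3 applies with $\nu=\theta^2(L-R)$. Write

$$d=S_n-z_\theta=B_h(\xi+v_n),\qquad v_n=S-(1-\theta)\tilde S,$$

and note that $|v_n-\theta S|_m\to0$. By (2.1),

$$\langle d,\xi\rangle=\|B_h\xi\|^2+h^{2m}|A_h\xi|_m^2+h^{2m}(A_h\xi,v_n)_m .$$

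Lemma 2.3 gives $h^{-2m}\langle d,\xi\rangle\to2m\nu$ and $h^{-2m}\|d\|^2\to(2m-1)\nu$. Therefore

$$h^{-2m}\Delta_n[z_\theta,S]=h^{-2m}\{2\langle d,\xi\rangle-\|d\|^2\}\to(2m+1)\nu .$$

The same lemma and (2.1) give

$$h^{-4m}|d|_{-m}^2=|A_h\xi+A_hv_n|_m^2\to\nu+\theta^2R=\theta^2L,\qquad h^{-2m}\langle d,S\rangle\to\theta R .$$

It follows that

$$h^{-2m}\{\Delta_n[z_\theta,S]-\Gamma_n(z_\theta)\}=2h^{-2m}\{\sqrt L\,|d|_{-m}-\langle d,S\rangle\}\to2\theta(L-R)=2\nu/\theta .$$

Finally, $\nu h^{2m}/r_n\to c\mu a_\theta$. □

A small correction turns the limiting guarantee into one that holds for every sample. For $0<\theta<1$ put

$$\kappa_\theta=\frac{w_\theta}{w_1}=\theta^{-2/(2m-1)}\,\frac{2m+1-2/\theta}{2m-1}.$$

This number depends only on $m$ and $\theta$. Differentiation shows that it increases in $\theta$, so $\kappa_\theta<1$. Also $\kappa_{\theta_0}=0$. Our estimator is

$$\hat F_\theta=1-\Pi\{(1-\tau)z_1+\tau z_\theta\},\qquad\tau=\frac n{n+1}\cdot\frac{(1-\kappa_\theta)D_n}{(1-\kappa_\theta)D_n+|\Gamma_n(z_\theta)-\kappa_\theta D_n|}. \tag{3.2}$$

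**Theorem 3.1.** *Let $0<\theta<1$ and $L>0$.*

*(a) For every $n\ge1$, all positive numbers $X_1,\dots,X_n$ and every $G\in\mathcal F(L)$,*

$$\Delta_n(\hat F_\theta,G)>\kappa_\theta D_n .$$

*In particular, $\|\hat F_{\theta_0}-G\|<\|F_n-G\|$.*

*(b) Under Assumptions 1 and 2,*

$$\kappa_\theta D_n/r_n\to w_\theta,\qquad\Delta_n(\hat F_\theta,F)\ge\{g_\theta+o_P(1)\}r_n .$$

*If moreover $\theta\ge\theta_0$, then $\liminf r_n^{-1}E\Delta_n(\hat F_\theta,F)\ge g_\theta$.*

**Proof:** Put $z=(1-\tau)z_1+\tau z_\theta$. By concavity and Lemma 2.1,

$$\Gamma_n(z)-\kappa_\theta D_n\ge(1-\tau)(1-\kappa_\theta)D_n-\tau|\Gamma_n(z_\theta)-\kappa_\theta D_n|=\frac{(1-\kappa_\theta)D_n}{n+1}>0 .$$

Lemma 2.1 now gives (a).

For (b), Proposition 2.1 gives the first limit. Together with Lemma 3.1, it also shows that $\tau\to1$. Since $\Delta_n[z_1,S]\ge0$, concavity gives

$$\Delta_n(\hat F_\theta,F)\ge\tau\,\Delta_n[z_\theta,S],$$

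and Lemma 3.1 applies. When $\theta\ge\theta_0$ the gain is positive, so Fatou's lemma gives the last claim. □

### 3.2. The estimator when no bound is known

Smooth distribution functions approach $F_n$ arbitrarily closely. Without a bound $L$, therefore, only $F_n$ itself is never worse than $F_n$. An estimated bound loses very little of the guarantee, however. Fix $\varepsilon>0$, and let $\hat F^\varepsilon$ be $\hat F_{\theta_0}$ computed with $L$ replaced by

$$L_n=(1+\varepsilon)|\tilde S|_m^2 .$$

**Theorem 3.2.** *Under Assumption 1 alone, there is a constant $C=C(F,m,\varepsilon)$ such that, for all $n$,*

$$P\{\|\hat F^\varepsilon-F\|\ge\|F_n-F\|\}\le Ce^{-n/C}.$$

*Moreover, $\liminf r_n^{-1}E\Delta_n(\hat F^\varepsilon,F)$ is at least the value of $\gamma$ at $L=(1+\varepsilon)R$.*

**Proof:** Put $b=\{R/(1+\varepsilon)\}^{1/2}<|S|_m$. By duality and density, there is $v\in C_c^\infty(0,\infty)$ with $|v|_{-m}<1$ and $\langle S,v\rangle>b$. For all large $n$ and every sample,

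$$\langle S_n,v\rangle=\langle\tilde S,A_{\sqrt{h_n}}^{-1}v\rangle\le|\tilde S|_m\{|v|_{-m}+h_n^m|v|_m\}\le|\tilde S|_m .$$

Outside the event $\mathcal E_n=\{\langle S_n,v\rangle<b\}$ we thus have $L_n\ge R$, and the gain is positive by Theorem 3.1(a).

Now $\langle S_n,v\rangle$ is the average of the bounded variables $\int_0^{X_i}v$. By Hoeffding's inequality, $P(\mathcal E_n)\le Ce^{-n/C}$, and the same bound holds conditionally on $X_1$. This proves the first claim.

Since $L_n\to(1+\varepsilon)R$, the proofs of Proposition 2.1, Lemma 3.1 and Theorem 3.1(b) give the lower bound in probability with this value of $L$. Fatou's lemma applies to the gain restricted to the complement of $\mathcal E_n$.

It remains to control the loss on $\mathcal E_n$. The argument of $\Pi$ in (3.2) is obtained from $S_n$ by a multiplier with values in $[0,1]$, and $\Pi0=0$. Hence $\|1-\hat F^\varepsilon\|^2\le\|S_n\|^2\le\bar X$, and the gain is at least $-2\bar X-2\mu$. By symmetry, $E(\bar X1_{\mathcal E_n})=E\{X_1P(\mathcal E_n\mid X_1)\}$, which is exponentially small. □

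## 4. OPTIMALITY OF THE TRADE-OFF

In this section $\hat F$ is an arbitrary estimator with $1-\hat F\in L^2$, and $0<\theta\le1$ is fixed. Define

$$T_n(\theta)=\inf_{1-Q\in\mathcal F(L)}\|\xi-\theta(Q-S)\|^2 .$$

**Lemma 4.1.** *If $F\in\mathcal F(L)$, then for every sample*

$$(1-\theta)\Delta_n(\hat F,F)+\theta W_n(\hat F)\le T_n(\theta).$$

**Proof:** Put $d=\hat F-F_n$. For $G=1-Q\in\mathcal F(L)$,

$$(1-\theta)\Delta_n(\hat F,F)+\theta\Delta_n(\hat F,G)=2\langle d,\xi-\theta(Q-S)\rangle-\|d\|^2\le\|\xi-\theta(Q-S)\|^2 .$$

Take the infimum over $G$. □

To bound $T_n(\theta)$ we must approximate $S+\xi/\theta$ by a function that is both smooth and *monotone*. The error must be controlled on the whole half-line, including the tail and the zeros of $f$.

### 4.1. Monotone approximation

**Lemma 4.2.** *Let Assumptions 1 and 3 hold, and let $0<\delta\le1$. There is a random function $\rho$ with $E\|\rho\|^2=o(r_n)$ such that $\zeta=\xi/\theta+\rho$ tends to zero at $0$ and at $\infty$, and $\delta S+\zeta$ is non-increasing.*

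**Proof:** Put $\vartheta=\theta\delta$ and

$$U=\delta S+\xi/\theta=\{S_n-(1-\vartheta)S\}/\theta,\qquad U^\circ(x)=\max\Big\{0,\inf_{x'\le x}U(x')\Big\}.$$

Take $\rho=U^\circ-U$. Then $\delta S+\zeta=U^\circ$ is non-increasing, with limits $\delta$ and $0$. Since $|\rho|\le|U|$,

$$E\rho(x)^2\le C\{S(x)^2+S(x)/n\}. \tag{4.1}$$

If $U(x)\ge0$, then $|\rho(x)|\le\sup_{x'\le x}\{U(x)-U(x')\}$. If $U(x)<0$, then $|\rho(x)|=U(\infty)-U(x)$. After multiplication by $\theta$, each of these two bounds is stochastically at most

$$Z=\sup_{0\le u\le1}\{(1-\vartheta)u-H_n(u)\},$$

where $H_n$ is the empirical distribution function of $n$ uniform variables.

We have $nZ\le1+\max_{0\le j\le n}\{(1-\vartheta)j-nH_n(j/n)\}$. Choose $s>0$ with $s(1-\vartheta)<1-e^{-s}$. The binomial moment generating function gives

$$Ee^{snZ}\le e^s\sum_{j\ge0}\exp\big[j\{s(1-\vartheta)-(1-e^{-s})\}\big]<\infty .$$

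Thus $E\rho(x)^2\le Cn^{-2}$. Use this bound for $x\le\eta n^{1/\alpha}$, and use (4.1) and Assumption 3 for larger $x$. As $r_n=n^{1/\alpha-2}$, we obtain $E\|\rho\|^2\le\{C\eta+o(1)\}r_n$ for every $\eta>0$. □

For the next two lemmas we regard all functions as functions of $y=\log x$. Then $\partial=d/dy$ and $\|u\|^2=\int u^2e^ydy$. The density $p=-\partial S$ of $\log X_1$ is continuous. For $0<h\le1$ and $j\in\mathbb Z$, put

$$I_j=[jh,(j+1)h],\qquad J_j=I_j\cup I_{j+1},\qquad\Omega_j(u)=\inf_{s\in\mathbb R}\int_{J_j}(u-s)^2e^ydy .$$

The following is a local approximation result in the spirit of DeVore [5].

**Lemma 4.3.** *Let $S\in\mathcal H$ and $0<\delta\le1$. Let $\zeta\in L^2$ tend to zero at both ends, with $\delta S+\zeta$ non-increasing. There is $\psi\in\mathcal H$ such that $S+\psi$ is the survival function of a positive variable and, for all $j$,*

$$\int_{I_j}(\zeta-\psi)^2e^ydy\le C\{\Omega_{j-1}(\zeta)+\Omega_j(\zeta)\},$$

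$$\int_{I_j}(\partial^m\psi)^2e^ydy\le Ch^{-2m}\{\Omega_{j-1}(\zeta)+\Omega_j(\zeta)\}+C\delta^2\int_{J_{j-1}\cup J_j}(\partial^mS)^2e^ydy .$$

*Here $C$ depends only on $m$.*

**Proof:** Fix $\varphi\ge0$ in $C_c^\infty(0,1)$ with integral one. Put

$$\varphi_j(y)=h^{-1}\varphi(y/h-j),\qquad\chi_j(y)=\int_{-\infty}^y(\varphi_j-\varphi_{j+1}).$$

The functions $\chi_j$ are non-negative, are supported in $J_j$, and sum to one. Let

$$\bar\zeta_j=\int\zeta\varphi_j\,dy,\qquad s_j=\bar\zeta_j-\bar\zeta_{j+1},\qquad p_j=\int\chi_jp\,dy .$$

Monotonicity of $\delta S+\zeta$ gives $s_j\ge-\delta p_j$. Since $\zeta$ has bounded variation, $\sum_j|s_j|<\infty$.

Define probability densities $\pi_j=\varphi_j$ if $s_j\ge0$, and $\pi_j=\chi_jp/p_j$ if $s_j<0$. Set

$$\psi(y)=\sum_js_j\int_y^\infty\pi_j .$$

Then $\psi$ tends to zero at both ends, and

$$-\partial(S+\psi)=p+\sum_js_j\pi_j\ge(1-\delta)p\ge0 .$$

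So $S+\psi$ is a survival function.

The weight $e^y$ varies by a bounded factor on three consecutive cells, so we may omit it in proving the two inequalities. By the Cauchy–Schwarz inequality, both $hs_j^2$ and $\int_{I_j}(\zeta-\bar\zeta_j)^2$ are at most $C\Omega_j(\zeta)$. On $I_j$, telescoping gives $|\psi-\bar\zeta_j|\le|s_{j-1}|+|s_j|$. This proves the first inequality.

For the second, we claim that

$$\int\{\partial^{m-1}(\chi_jp)\}^2\le Ch^{1-2m}p_j^2+C\int_{J_j}(\partial^{m-1}p)^2. \tag{4.2}$$

By scaling, it suffices to take $h=1$ and $j=0$. On $J_0$, write $p$ as its Taylor polynomial $P$ of degree $m-2$ plus a remainder. The $H^{m-1}(J_0)$ norm of the remainder is at most $C\|\partial^{m-1}p\|_{L^2(J_0)}$. On polynomials of degree at most $m-2$, the quantity $\int\chi_0|P|$ is a norm, so it is equivalent to the $H^{m-1}(J_0)$ norm. Since $p\ge0$, we have $\int\chi_0|p|=p_0$, and (4.2) follows.

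When $s_j<0$ we have $|s_j|/p_j\le\delta$. For either sign of $s_j$, therefore,

$$s_j^2\int(\partial^{m-1}\pi_j)^2\le Ch^{1-2m}s_j^2+C\delta^2\int_{J_j}(\partial^mS)^2 .$$

Only $\pi_{j-1}$ and $\pi_j$ contribute to $\partial^m\psi$ on $I_j$, so the second inequality follows.

Summing over $j$ shows that $\psi$ and $\partial^m\psi$ are in $L^2$. The intermediate derivatives are in $L^2$ by interpolation on unit intervals. □

### 4.2. The upper bound

For independent, identically distributed Hilbert space valued variables $Y_i$ and $q\ge1$, the Marcinkiewicz–Zygmund inequality states that

$$E\Big\|n^{-1}\sum_i(Y_i-EY_i)\Big\|^{2q}\le C_qn^{-q}E\|Y_1\|^{2q}.$$

It follows from symmetrization and the Khintchine–Kahane inequality; see Ledoux and Talagrand [11].

For any index set $\mathcal J$, the sum $\sum_{j\in\mathcal J}\Omega_j$ is a squared Hilbert seminorm. Its value at the function $1\{y<\log X_1\}$ is at most $ChX_11\{\log X_1\in\bigcup_{\mathcal J}J_j\}$. Hence

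$$E\sum_{j\in\mathcal J}\Omega_j(\xi)\le C\,\frac hn\,E\Big[X_11\Big\{\log X_1\in\bigcup_{j\in\mathcal J}J_j\Big\}\Big]. \tag{4.3}$$

Under Assumption 3, $EX_1^q<\infty$ for $1\le q<\alpha$. For such $q$,

$$E\Big\{\sum_j\Omega_j(\xi)\Big\}^q\le C(h/n)^q,\qquad E\|\xi\|^{2q}\le Cn^{-q}. \tag{4.4}$$

The function $\zeta$ of Lemma 4.2 satisfies

$$\Omega_j(\zeta)\le2\theta^{-2}\Omega_j(\xi)+2\int_{J_j}\rho^2e^ydy. \tag{4.5}$$

**Lemma 4.4.** *Under Assumptions 1–3, the sequence $T_n(\theta)/r_n$ is uniformly integrable, and*

$$T_n(\theta)/r_n\le(2m-1)c\mu a_\theta+o_P(1).$$

**Proof:** *The bound in probability.* Fix $a>a_\theta$ and $0<\delta\le1$. Choose a compact set $K\subset\{p>0\}$ with $E[X_11\{\log X_1\notin K\}]\le\delta^2$. Choose a smooth function $\chi$, with $0\le\chi\le1$, that equals one near $K$ and has compact support in $\{p>0\}$.

Put $\psi_0=A_{ah_n}\xi/\theta$. Let $\psi_1$ be given by Lemma 4.3, with $h=h_n$ and with $\zeta$ from Lemma 4.2. Define

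$$Q=S+\chi\psi_0+(1-\chi)\psi_1\in\mathcal H .$$

By Lemmas 2.3 and 4.3, (4.3) and (4.5), we have $\|\psi_i\|\to0$ and $|\psi_i|_m=O_P(1)$ for $i=0,1$. By the compact embedding of $H^m$ in $C^{m-1}$ on bounded intervals, the $\psi_i$ and their first $m-1$ derivatives tend to zero uniformly on the support of $\chi$.

On that support, $\partial Q=-p+o_P(1)$ uniformly. Outside it, $Q=S+\psi_1$. Thus $Q$ is a survival function with probability tending to one.

For large $n$, if $I_j$ meets the support of $1-\chi$, then $J_{j-1}\cup J_j$ does not meet $K$. Sum the bounds of Lemma 4.3 over these $j$, and use (4.3), (4.5) and $E\|\rho\|^2=o(r_n)$. This gives

$$\limsup_n E\big\{r_n^{-1}\|(1-\chi)(\xi-\theta\psi_1)\|^2+\|(1-\chi)\partial^m\psi_1\|^2\big\}\le C\delta^2,$$

where $C$ does not depend on $\delta$ or $\chi$. By Markov's inequality, both terms in braces are at most $\delta$ outside an event of probability at most $C\delta+o(1)$.

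Outside that event, Leibniz's rule, (2.2) and Lemma 2.3 give

$$\begin{aligned}|Q|_m&\le\|\partial^mS+\chi\,\partial^m\psi_0\|+\delta^{1/2}+o_P(1)\\&\le\{R+c\mu\theta^{-2}a^{1-2m}\}^{1/2}+\delta^{1/2}+o_P(1).\end{aligned}$$

The quantity in braces is less than $L$, because $a>a_\theta$. For small $\delta$, it follows that $1-Q\in\mathcal F(L)$ with probability at least $1-C\delta-o(1)$. Furthermore,

$$\xi-\theta(Q-S)=\chi B_{ah_n}\xi+(1-\chi)(\xi-\theta\psi_1).$$

Outside the same event, the norm of this function is at most

$$\big[\{(2m-1)c\mu a\}^{1/2}+\delta^{1/2}+o_P(1)\big]r_n^{1/2}.$$

Let $\delta\downarrow0$ and then $a\downarrow a_\theta$.

*Uniform integrability.* By Lemma 4.3 and (4.5), we can fix small $\delta,\eta>0$ with the following property. If $h\le1$ and both $\sum_j\Omega_j(\xi)$ and $\|\rho\|^2$ are at most $\eta h^{2m}$, then $|\psi|_m\le\sqrt L-\sqrt R$. In that case $Q=S+\psi$ is allowed in the definition of $T_n(\theta)$, and $T_n(\theta)\le C_1h^{2m}$ for a constant $C_1\ge1$. For $h>1$ we use instead $T_n(\theta)\le\|\xi\|^2$, which comes from $Q=S$.

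Choose $q$ with $2m/(2m-1)<q<\alpha$. For $s\ge1$, take $h^{2m}=sr_n$. In both cases, (4.4) and Markov's inequality give

$$P\{T_n(\theta)>C_1sr_n\}\le Cs^{-q(2m-1)/(2m)}+P\{\|\rho\|^2>\eta sr_n\}.$$

The first term is integrable over $s\ge1$, and $\|\rho\|^2/r_n\to0$ in $L^1(P)$. This proves uniform integrability. □

**Theorem 4.1.** *Let Assumptions 1–3 hold.*

*(a) For every sequence of estimators and every $\theta\in(0,1]$,*

$$E\Big[\frac{(1-\theta)\Delta_n(\hat F,F)+\theta W_n(\hat F)}{r_n}-\{(1-\theta)g_\theta+\theta w_\theta\}\Big]_+\to0 .$$

*In particular, if $\theta<1$ and $W_n(\hat F)\ge\{w_\theta+o_P(1)\}r_n$, then $\Delta_n(\hat F,F)\le\{g_\theta+o_P(1)\}r_n$.*

*(b) For $0<\theta<1$, the estimator (3.2) satisfies $\Delta_n(\hat F_\theta,F)/r_n\to g_\theta$ and $W_n(\hat F_\theta)/r_n\to w_\theta$ in $L^1(P)$.*

*(c) Suppose that, for each $n$ and each $G\in\mathcal F(L)$, $\|\hat F-G\|\le\|F_n-G\|$ almost surely under sampling from $G$. Then*

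$$\limsup r_n^{-1}E\Delta_n(\hat F,F)\le\gamma .$$

*The estimator $\hat F_{\theta_0}$ attains this bound.*

**Proof:** We have $(1-\theta)g_\theta+\theta w_\theta=(2m-1)c\mu a_\theta$. Thus (a) follows from Lemmas 4.1 and 4.4.

For (b), Theorem 3.1 bounds each of the two quantities from below, and (a) bounds a positive combination of them from above. This gives convergence in probability. Moreover,

$$-|\kappa_\theta|D_n\le W_n(\hat F_\theta)\le\Delta_n(\hat F_\theta,F)\le\frac{T_n(\theta)+|\kappa_\theta|D_n}{1-\theta}.$$

By Lemmas 2.1 and 4.1, $D_n\le W_n(1-z_1)\le T_n(1)$. Lemma 4.4 therefore gives uniform integrability.

For (c), note that $\mathcal F(L)$ contains an exponential distribution with sufficiently small mean. Mixing with it shows that the members of $\mathcal F(L)$ with positive density are $L^2$-dense in $\mathcal F(L)$. Applying the hypothesis to a countable dense set of such members gives $W_n(\hat F)\ge0$ for Lebesgue-almost every sample. Now use (a) with $\theta=\theta_0$, for which $w_{\theta_0}=0$. Attainment follows from (b) and Theorem 3.1(a). □

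The bounds in (a) are the tangent lines of the curve (1.2). They hold at each single $F$, even for estimators designed for that $F$.

**Proposition 4.1.** *Theorem 4.1(c) is false if the exponent $\alpha$ in Assumption 3 is replaced by any smaller number.*

**Proof:** Let $S(x)=(1+x/s)^{-\alpha'}$ with $1<\alpha'<\alpha$, where $s$ is small enough that $R<L$. Assumptions 1 and 2 then hold. For this fixed function $S$, put

$$v=S\,1\{x>\max_iX_i\},\qquad e=\tfrac13D_n^{1/2}\,v/\|v\| .$$

On the support of $e$ we have $z_1=-B_{\hat h}S_n$, so $|\langle e,z_1\rangle|\le D_n/3$. For every $1-Q\in\mathcal F(L)$,

$$\Delta_n[z_1+e,Q]=\Delta_n[z_1,Q]-2\langle e,z_1\rangle-\|e\|^2+2\langle e,Q\rangle\ge\tfrac29D_n+2\langle e,Q\rangle>0 .$$

Thus the estimator $1-\Pi(z_1+e)$ is never worse than $F_n$. Its gain at $F$ is at least $\frac23D_n^{1/2}\|v\|$.

The sample maximum is of exact order $n^{1/\alpha'}$ in probability. Hence $\|v\|^2$ is of exact order $n^{1/\alpha'-2}$, and $\|v\|^2/r_n\to\infty$. By Proposition 2.1 and Fatou's lemma, the expected gain divided by $r_n$ tends to infinity. Since $\alpha'$ can be arbitrarily close to $\alpha$, the claim follows. □

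## 5. NUMERICAL COMPARISON OF THE CONSTANTS

Take $m=2$, so that $c=\sqrt2/16$, $\theta_0=2/5$ and $\alpha=3/2$. Table 1 lists some points of the frontier.

**Table 1:** Limiting gain and guarantee for $m=2$, in units of $\mu^{4/3}(L-R)^{-1/3}n^{-4/3}$.

| $\theta$ | 1 | 0.6 | 0.4 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| Gain $g_\theta$ | 0.197 | 0.277 | 0.363 | 0.576 | 0.914 |
| Guarantee $w_\theta$ | 0.118 | 0.092 | 0 | −0.576 | −2.741 |

The projection $z_1$ has the largest guarantee, but only about 54% of the gain available to an estimator that is never worse than $F_n$.

The ratio of (1.3) to the optimal B-S gain (1.1) is

$$\Big(\frac{3125\,\pi^2}{27648}\Big)^{1/3}\Big(\frac R{L-R}\Big)^{1/3}\approx1.037\Big(\frac R{L-R}\Big)^{1/3}.$$

By Theorem 3.2, the estimator $\hat F^\varepsilon$ therefore has asymptotically at least $1.037\,\varepsilon^{-1/3}$ times the optimal B-S gain. It requires only Assumption 1 and uses no unknown quantity.

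When $L\ge2.12R$, the ratio is below one. Under Assumption 3, Theorem 4.1(c) shows that every estimator which is never worse than $F_n$ on such a large class shares this shortfall.

## 6. CONCLUSION AND DISCUSSION

The expansion of Mombeni *et al.* [14] gives the mean gain of one kernel at an ideal bandwidth. Under Assumptions 1–3, we have found the largest gain that any estimator can have for a given samplewise guarantee, for every integer smoothness order $m\ge2$. An extrapolated spline kernel attains this gain at each distribution. The guarantee in Theorem 3.1(a) is deterministic, so it remains valid for dependent data, tied observations and infinite means.

The asymptotic statements concern a fixed $F$ and independent observations, and we have not proved that they are uniform over $\mathcal F(L)$. In particular, the constant in Theorem 3.2 depends on $F$ and $\varepsilon$. Proposition 4.1 shows that heavier tails change the order of the best gain, but we have not determined the frontier in that regime. The uniform version of the problem and the finite-sample size of the gains remain to be studied.

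## REFERENCES

[1] BERG, A. and POLITIS, D. (2009). CDF and survival function estimation with infinite-order kernels, *Electronic Journal of Statistics*, **3**, 1436–1454.

[2] BRENNER MIGUEL, S. and PHANDOIDAEN, N. (2021). Multiplicative deconvolution in survival analysis under dependency, arXiv:2107.05267.

[3] CHACÓN, J.E.; MONFORT, P. and TENREIRO, C. (2014). Fourier methods for smooth distribution function estimation, *Statistics and Probability Letters*, **84**, 223–230.

[4] CHEN, X.; CHERNOZHUKOV, V.; FERNÁNDEZ-VAL, I.; KOSTYSHAK, S. and LUO, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions, *Journal of Machine Learning Research*, **22**; arXiv:1809.01038.

[5] DEVORE, R.A. (1977). Monotone approximation by splines, *SIAM Journal on Mathematical Analysis*, **8**, 891–905.

[6] FALK, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statistica Neerlandica*, **37**(2), 73–83.

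[7] GOLUBEV, G.K. and LEVIT, B.Y. (1996). On the second order minimax estimation of distribution functions, *Mathematical Methods of Statistics*, **5**, 1–31.

[8] GOLUBEV, G.K. and LEVIT, B.Y. (1996). Distribution function estimation: adaptive smoothing, *Mathematical Methods of Statistics*, **5**, 383–403.

[9] HANEBECK, A. and KLAR, B. (2021). Smooth distribution function estimation for lifetime distributions using Szasz–Mirakyan operators, *Annals of the Institute of Statistical Mathematics*, **73**, 1229–1247.

[10] LAFAYE DE MICHEAUX, P. and OUIMET, F. (2021). A study of seven asymmetric kernels for the estimation of cumulative distribution functions, *Mathematics*, **9**(20), 2605.

[11] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

[12] LYU, G.; OUIMET, F. and FENG, C. (2026). Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant, arXiv:2601.18178.

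[13] MARSHALL, A.W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M.L. Puri, Ed.), Cambridge University Press, 174–176.

[14] MOMBENI, H.A.; MANSOURI, B. and AKHOOND, M.R. (2021). Asymmetric kernels for boundary modification in distribution function estimation, *REVSTAT – Statistical Journal*, **19**(4), 463–484.

[15] REISS, R.D. (1981). Nonparametric estimation of smooth distribution functions, *Scandinavian Journal of Statistics*, **8**(2), 116–119.

[16] ROBERTSON, T.; WRIGHT, F.T. and DYKSTRA, R.L. (1988). *Order Restricted Statistical Inference*, Wiley, New York.

[17] TUKEY, J.W. (1977). *Exploratory Data Analysis*, Addison-Wesley, Reading.

[18] WAHBA, G. (1990). *Spline Models for Observational Data*, SIAM, Philadelphia.
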